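# NONLINEAR PROGRAMMING WITH EQUALITY CONSTRAINTS ON THICKLY QUASI-CONVEX SETS, WITH APPLICATIONS TO OPTIMAL CONTROL

Claude

*Autonomous unpublished manuscript*

## § 1. Introduction.

Let $X,Y,Z$ be real Banach spaces. We study the problem

$$(P):\qquad \text{minimize } f(x)\quad\text{subject to}\quad x\in A,\quad g(x)\in B,\quad h(x)=0,$$

where $f,g,h$ map $X$ into $\mathbb R,Y,Z$, the set $B$ is closed and convex with non-empty interior, and $A$ is *quasi-convex*, that is, its closure is convex. For the problem without $h$, Tagawa [17] proved a multiplier rule and, under regularity and convexity assumptions, a necessary and sufficient condition for optimality. One equality can destroy these results. If $A=\mathbb Q^2$, $h(x)=x_1-\sqrt2x_2$ and $f(x)=x_2$, then the origin is the only feasible point, and it has no multipliers.

The known rules with equalities require more of $A$. Those based on Brouwer's theorem, from Gamkrelidze [7], Neustadt [14] and Halkin [10] to Yilmaz [19], use continuous images of simplices in $A$. Those based on iteration or on Ekeland's principle treat open sets [2], closed convex sets [15], [20], or closed sets with suitable variations at all nearby points [3], [13]. Thieu and Yen [18] have recently treated problems with sets lying between a convex set and its closure.

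We give a rule for sets that need not be closed and need not contain any arc. Let $h$ be strictly differentiable at the point considered, with derivative $L$, and let $f,g$ satisfy the differentiability hypotheses of [17]. We require $A$ to be *$L$-thickly quasi-convex* (Definition 2.3). A midpoint convex set, for instance, has this property as soon as it contains one closed set whose small pieces have uniformly non-flat images under $L$. That closed set may be a Cantor set. Our results are as follows.

1. If $Z$ has nontrivial type, the multiplier rule holds on every $L$-thickly quasi-convex set (Theorem 3.1). Under regularity and generalized convexity assumptions, it is necessary and sufficient (Theorem 3.2). For $Z=\{0\}$ every quasi-convex set qualifies, so these theorems contain Theorems 3.1, 3.2 and 3.4 of [17].
2. The condition on $Z$ is exact. For every $Z$ without nontrivial type, the rule fails on some $L$-thickly quasi-convex set, even with linear data and surjective $L$ (Theorem 3.3).
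3. For $n\ge2$ there is a dense zero-dimensional null set in $\mathbb R^n$ on which the rule holds for every finite system of strictly differentiable equalities. On this set, strict differentiability cannot be replaced by Lipschitz continuity together with Fréchet differentiability at the point (Theorem 3.4).

Thus the weaker differentiability allowed in [10] and [19] is unavailable for our class of sets. We do not claim that our condition is necessary for an individual set $A$.

Our notion of thickness is adapted from Feng and Wu [6], who proved that a sum of sufficiently many thick compact sets in $\mathbb R^d$ has interior points. Lemma 2.3 extends their scale-by-scale argument to nonlinear maps with values in a Banach space. Like Kominers [12], we convexify all summands at once. For nonlinear images of products of Cantor sets on the line, see [11] and [16]. Artstein and Kadets [1] showed that nontrivial type is equivalent to uniform convexification of Minkowski averages. Theorem 3.3 needs a further construction: one set that is thick at all small scales and still has a meagre rational span.

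Section 2 contains the definitions and the solvability lemmas, and Section 3 the theorems on $(P)$. Section 4 treats a linear control system with phase and terminal constraints whose switching times are confined to a prescribed, possibly null, set.

## § 2. Preliminaries.

We write $\mathbb B$ for the closed unit ball of the space in question and $\operatorname{Lip}$ for the Lipschitz constant. Throughout, $L:X\to Z$ is a bounded linear operator and $\ell=\|L\|$. A comparison of support functions shows that, for $0\le b<a$,

$$z+a\mathbb B\subset\overline{\operatorname{co}}\,S,\quad S\subset S'+b\mathbb B\quad\Longrightarrow\quad z+(a-b)\mathbb B\subset\overline{\operatorname{co}}\,S'.\tag{2.1}$$

For a quasi-convex set $A$ and $\bar x\in\bar A$, let $P(A,\bar x)$ be the closed convex cone generated by $A-\bar x$. For $\bar x\in A$ this is the cone used in [17], by Lemma 2.4 there. For $\bar y\in B$, let $C(B,\bar y)$ be the closed cone generated by $B-\bar y$. Then ([17, Lemma 3.1])

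$$\operatorname{int}C(B,\bar y)=\bigcup_{\mu>0}\mu(\operatorname{int}B-\bar y).\tag{2.2}$$

**DEFINITION 2.1.** The space $Z$ has *nontrivial type* if there are $p>1$ and $T_p\ge1$ such that
$$\mathbb E\Big\|\sum\epsilon_iz_i\Big\|\le T_p\Big(\sum\|z_i\|^p\Big)^{1/p}$$
for all finite families in $Z$, where the $\epsilon_i$ are independent symmetric signs.

Finite-dimensional spaces, Hilbert spaces and the spaces $L^q$ with $1<q<\infty$ are examples.

**DEFINITION 2.2.** Let $c>0$. A closed set $K\subset X$ containing $0$ is *$(L,c)$-thick* if there is $\rho>0$ such that, for all $x\in K\cap\rho\mathbb B$ and $0<r\le\rho$, the set $\overline{\operatorname{co}}\,L(K\cap(x+r\mathbb B))$ contains a closed ball of radius $cr$.

The ball need not be centred at $Lx$. Thus the middle-third Cantor set is thick for the identity of $\mathbb R$.

**DEFINITION 2.3.** A non-empty quasi-convex set $A$ is *$L$-thickly quasi-convex* if there is $c>0$ with the following property. For every integer $N\ge1$, every $\delta>0$ and every bounded $M\subset A$, there are a quasi-convex set $D$ and $(L,c)$-thick sets $K_1,\dots,K_N$ such that
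$$D+K_1+\dots+K_N\subset A,\qquad M\subset D+\delta\mathbb B.$$

If $Z=\{0\}$, one can take $D=A$ and $K_i=\{0\}$. The property passes from a set $A_0$ to every $A$ with $A_0\subset A\subset\bar A_0$: replace $M$ by $A_0\cap(M+\delta\mathbb B)$.

The first lemma concerns the sets studied by Green and Gustin [9].

**LEMMA 2.1.** *Suppose that $\alpha A+(1-\alpha)A\subset A$ for some $\alpha\in(0,1)$, and that $A$ contains a translate $y_0+K$ of an $(L,c)$-thick set. Then $A$ is $L$-thickly quasi-convex.*

PROOF. Any set satisfying the first inclusion is quasi-convex. Indeed, its closure satisfies the same inclusion, and so leaves no gap in a segment joining two of its points.

Iterating the inclusion $n$ times gives $\sum_{i=1}^{2^n}w_iA\subset A$, where $\sum w_i=1$ and $0<w_i\le\max(\alpha,1-\alpha)^n$. For $2^n>N$ put
$$s=\sum_{i\le N}w_i,\qquad K_i=w_iK\quad(i\le N),\qquad D=sy_0+\sum_{i>N}w_iA.$$
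The $K_i$ are $(L,c)$-thick, and $D+\sum K_i\subset A$. The set $D$ is quasi-convex because $\alpha D+(1-\alpha)D\subset D$. It contains $a+s(y_0-a)$ for every $a\in A$, and $s\to0$ as $n\to\infty$. Hence $M\subset D+\delta\mathbb B$ for large $n$. Q. E. D.

**EXAMPLES.** (i) Let $\dim Z<\infty$, and let $A$ be convex with $\operatorname{int}L(A)\neq\emptyset$. Then $A$ contains a simplex that $L$ maps bijectively onto a full-dimensional simplex. Lemma 2.1 applies with $y_0$ its barycentre.

(ii) Let $A$ be the totally disconnected set of rational sequences in $X=\ell^1$. Suppose that every tail of the sequence $(Le_n)$ is dense in the unit ball of $Z$. Then $K=\{x: nx_n\in\mathbb Z\text{ for all }n\}$ is $(L,\frac12)$-thick, as one sees from the points $x$ and $x+n^{-1}\lfloor nr\rfloor e_n$, $n\ge2/r$. Again Lemma 2.1 applies.

The next lemma is Maurey's random selection argument; compare [1].

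**LEMMA 2.2.** *Let $Z,p,T_p$ be as in Definition 2.1, and let $R>0$. If $S_i\subset R\mathbb B$ and $z_i\in\overline{\operatorname{co}}\,S_i$ for $i=1,\dots,N$, then there are $s_i\in S_i$ with $\|\sum(s_i-z_i)\|\le3T_pRN^{1/p}$.*

PROOF. Take independent, finitely valued random vectors $\xi_i$ in $S_i$ with $\|\mathbb E\xi_i-z_i\|\le R/N$, and independent copies $\xi_i'$. By Jensen's inequality and symmetry,
$$\mathbb E\Big\|\sum(\xi_i-\mathbb E\xi_i)\Big\|\le\mathbb E\Big\|\sum\epsilon_i(\xi_i-\xi_i')\Big\|\le2T_pRN^{1/p}.$$
Some realization of $(\xi_i)$ therefore has the required property. Q. E. D.

**LEMMA 2.3.** *Let $Z\ne\{0\}$ have nontrivial type, and let $c>0$. There are an integer $N$ and $\varepsilon>0$ with the following property. Let $K_1,\dots,K_N$ be $(L,c)$-thick. For each sufficiently small $r>0$ there is $w\in Z$, with $\|w\|\le N\ell r$, such that every map $\varphi:2Nr\mathbb B\to Z$ satisfying*
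$$\operatorname{Lip}(\varphi-L)\le\varepsilon,\qquad\|\varphi(0)+w\|\le cNr/2$$
*has a zero in $K_1+\dots+K_N$.*

PROOF. We may assume $c\le\ell$, since otherwise there are no thick sets. Put $\theta=c/(4\ell)$ and $\varepsilon=c\theta/4$, and choose $N$ with $6T_p\ell N^{1/p}\le\varepsilon N$.

Let $\rho$ serve for all the $K_i$ in Definition 2.2. For $x\in K_i\cap\rho\mathbb B$ and $0<s\le\rho$, choose $w_i(x,s)$ with
$$w_i(x,s)+cs\mathbb B\subset\overline{\operatorname{co}}\,\{L(y-x):y\in K_i,\ \|y-x\|\le s\}.$$
Then $\|w_i(x,s)\|\le\ell s$. Let $r\le\rho/2$, $r_j=\theta^jr$ and $w=\sum_iw_i(0,r)$.

We construct $x_i^j\in K_i$, with $x_i^0=0$ and $\|x_i^{j+1}-x_i^j\|\le r_j$, such that
$$e_j:=\varphi\Big(\sum_ix_i^j\Big)+\sum_iw_i(x_i^j,r_j)\quad\text{satisfies}\quad\|e_j\|\le cNr_j/2.\tag{2.3}$$
Since $\sum r_j<2r\le\rho$, all the expressions below are defined. For $j=0$, (2.3) is the hypothesis.

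Suppose that (2.3) holds for $j$, and put
$$S_i=\{L(y-x_i^j)+w_i(y,r_{j+1}):y\in K_i,\ \|y-x_i^j\|\le r_j\}\subset2\ell r_j\mathbb B.$$
As $\ell r_{j+1}=cr_j/4$, (2.1) shows that $\overline{\operatorname{co}}\,S_i$ contains the ball of radius $3cr_j/4$ about $w_i(x_i^j,r_j)$. In particular it contains $z_i=w_i(x_i^j,r_j)-e_j/N$. These vectors satisfy $\sum z_i=-\varphi(\sum x_i^j)$. Lemma 2.2 now gives $x_i^{j+1}\in K_i\cap(x_i^j+r_j\mathbb B)$ with
$$\Big\|\varphi\Big(\sum_ix_i^j\Big)+\sum_iL(x_i^{j+1}-x_i^j)+\sum_iw_i(x_i^{j+1},r_{j+1})\Big\|\le6T_p\ell r_jN^{1/p}\le\varepsilon Nr_j.$$
The sum of the first two terms differs from $\varphi(\sum x_i^{j+1})$ by at most $\varepsilon Nr_j$. Hence $\|e_{j+1}\|\le2\varepsilon Nr_j=cNr_{j+1}/2$, which completes the induction.

Each sequence $(x_i^j)_j$ is Cauchy, so it converges to some $x_i\in K_i$. By (2.3) and continuity, $\varphi(\sum x_i)=0$. Q. E. D.

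We also need a form of Graves' iteration [8].

**LEMMA 2.4.** *Let $E\subset x_0+\rho\mathbb B$ be convex, with $\gamma\mathbb B\subset\overline{L(E-x_0)}$ for some $\gamma>0$. Let $\varphi:x_0+\rho\mathbb B\to Z$ satisfy $\rho\operatorname{Lip}(\varphi-L)\le\gamma/16$ and $\|\varphi(x_0)\|\le\gamma/16$. Then $\inf_E\|\varphi\|=0$.*

PROOF. On $E$ we have $\|\varphi(x)-L(x-x_0)\|\le\gamma/8$, so some $x\in E$ has $\beta:=\|\varphi(x)\|<\gamma/4$. Consider any such $x$ with $\beta>0$. Since $\|L(x-x_0)\|<\gamma/2$, there is $y\in E$ with
$$\Big\|L(y-x)+\frac{\gamma}{2\beta}\varphi(x)\Big\|\le\frac\gamma8.$$
For $s=2\beta/\gamma$, the point $x'=x+s(y-x)$ lies in $E$, and
$$\|\varphi(x')\|\le s\gamma/8+2s\rho\operatorname{Lip}(\varphi-L)\le\beta/2.$$
Repeating this step proves the lemma. Q. E. D.

## § 3. Nonlinear programming with equality constraints.

**DEFINITION 3.1.** A map $g$ is *differentiable at $\bar x$ in the sense of Neustadt* if the limit
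$$g_{\bar x}(x)=\lim_{t\downarrow0,\ y\to x}\frac{g(\bar x+ty)-g(\bar x)}t$$
exists for every $x$. For a closed convex cone $T$, the differential is *$T$-convex* if
$$g_{\bar x}(\lambda x+(1-\lambda)x')-\lambda g_{\bar x}(x)-(1-\lambda)g_{\bar x}(x')\in T\qquad(x,x'\in X,\ 0\le\lambda\le1).$$
A map $h$ is *strictly differentiable at $\bar x$ with derivative $L$* if the Lipschitz constant of $h-L$ on $\bar x+r\mathbb B$ tends to $0$ with $r$. Every $C^1$ map has this property.

Put $G=\{x:g(x)\in B,\ h(x)=0\}$. For $\bar x\in\bar A\cap G$ we use the following hypotheses.

- (a) $f$ and $g$ are differentiable at $\bar x$ in the sense of Neustadt, $f_{\bar x}$ is continuous and convex, and $g_{\bar x}$ is continuous and $C(B,g(\bar x))$-convex.
- (b) $h$ is strictly differentiable at $\bar x$ with derivative $L$.
- (c) $A$ is $L$-thickly quasi-convex.
- (d) $Z$ has nontrivial type.

We abbreviate $P=P(A,\bar x)$, $T=C(B,g(\bar x))$ and $C=\bar A-\bar x$.

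**LEMMA 3.1.** *Assume (b), (c), (d), and let $\gamma\mathbb B\subset\overline{L(C\cap\mathbb B)}$ for some $\gamma>0$. Let $v\in P$, $Lv=0$ and $0<\sigma<1$. For every sufficiently small $t>0$ there is $a\in A$ with*
$$h(a)=0,\qquad\|a-\bar x-tv\|\le6\sigma t.$$

PROOF. Choose $v'$ in the cone generated by $C$ with $\|v'-v\|\le\sigma$ and $\|Lv'\|\le\sigma\gamma/100$. Put
$$x_0=\bar x+tv',\qquad F=x_0+t\sigma(C\cap\mathbb B).$$
For small $t$, convexity gives $F\subset\bar A$. This already proves the lemma when $Z=\{0\}$.

Otherwise, take $c$ from Definition 2.3 and $N,\varepsilon$ from Lemma 2.3. Let $\varepsilon_t$ be the Lipschitz constant of $h-L$ on $\bar x+t(\|v\|+6)\mathbb B$. Take $t$ so small that also
$$\varepsilon_t\le\min(\varepsilon,\gamma/96),\qquad\varepsilon_t\|v'\|\le\sigma\gamma/100.$$
Choose $\delta>0$ with $\delta\le t\sigma$ and $\ell\delta\le t\sigma\gamma/100$. Let $D,K_1,\dots,K_N$ be given by Definition 2.3 for $M=A\cap(F+\delta\mathbb B)$.

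We have $F\subset D+2\delta\mathbb B$. Hence the convex set $E=\bar D\cap(x_0+3t\sigma\mathbb B)$ satisfies $F\subset E+2\delta\mathbb B$, and (2.1) yields
$$(t\sigma\gamma/2)\mathbb B\subset\overline{L(E-x_0)}.$$
Take $r$ and $w$ as in Lemma 2.3, with $2Nr\le\delta$. Then
$$\|h(x_0)+w\|\le t\|Lv'\|+t\varepsilon_t\|v'\|+\ell\delta\le t\sigma\gamma/32,\qquad3t\sigma\varepsilon_t\le t\sigma\gamma/32.$$
By Lemma 2.4, $\inf_E\|h+w\|=0$. Since $E\subset\bar D$ and $h$ is continuous on $x_0+4t\sigma\mathbb B$, there is $d\in D$ with
$$\|d-x_0\|\le4t\sigma,\qquad\|h(d)+w\|<cNr/2.$$

The ball $d+2Nr\mathbb B$ lies in $\bar x+tv+6t\sigma\mathbb B$. Thus Lemma 2.3 applies to $\varphi(y)=h(d+y)$. It gives a zero of $h$ in that ball and in $D+\sum K_i\subset A$. Q. E. D.

**THEOREM 3.1.** *Let $\bar x\in\bar A\cap G$ satisfy $f(\bar x)\le f(x)$ for all $x\in A\cap G$ near $\bar x$; in particular, $\bar x$ may be any local solution of $(P)$. Assume (a)–(d). Then there are $\bar\eta\ge0$, $\bar y^*\in Y^*$ and $\bar z^*\in Z^*$, not all zero, such that*
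$$\bar y^*(b)\le\bar y^*(g(\bar x))\qquad\text{for all }b\in B,\tag{3.1}$$
$$\bar\eta f_{\bar x}(x)+\bar y^*(g_{\bar x}(x))+\bar z^*(Lx)\ge0\qquad\text{for all }x\in P(A,\bar x).\tag{3.2}$$

PROOF. Let $W=\overline{L(C\cap\mathbb B)}$. By (c), $A$ contains a translate of a thick set. Therefore $\overline{L(C\cap R\mathbb B)}$ contains a ball for some $R\ge1$. Since $C\cap R\mathbb B\subset R(C\cap\mathbb B)$, the convex set $W$ has interior points. If $0\notin\operatorname{int}W$, some $\bar z^*\ne0$ is non-negative on $W$, and $(0,0,\bar z^*)$ satisfies the conclusion.

Suppose now that $\gamma\mathbb B\subset W$ with $\gamma>0$. For each $z\in Z$ there is $x\in P$ with $\|x\|\le\|z\|/\gamma$ and $\|Lx-z\|\le\|z\|/2$. Applying this to the successive remainders and summing in the closed convex cone $P$, we obtain
$$\text{for each }z\in Z\text{ there is }x\in P\text{ with }Lx=z,\ \|x\|\le2\|z\|/\gamma.\tag{3.3}$$

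Consider
$$\mathcal E=\{(f_{\bar x}(x)+s,\ g_{\bar x}(x)-y,\ Lx):x\in P,\ s>0,\ y\in\operatorname{int}T\}.$$
This set is convex, by (a) and the inclusion $T+\operatorname{int}T\subset\operatorname{int}T$. By (3.3) and the continuity of the differentials at $0$, it contains a neighborhood of $(1,-y_0,0)$ for any $y_0\in\operatorname{int}T$.

We claim that $0\notin\mathcal E$. Otherwise some $v\in P$ satisfies
$$f_{\bar x}(v)<0,\qquad g_{\bar x}(v)\in\operatorname{int}T,\qquad Lv=0.$$
Lemma 3.1 gives $t_n\downarrow0$ and $a_n\in A$ with $h(a_n)=0$ and $(a_n-\bar x)/t_n\to v$. Then $f(a_n)<f(\bar x)$ for large $n$. By (2.2), there is $\mu>0$ such that, for large $n$,
$$g(a_n)\in g(\bar x)+t_n\mu(\operatorname{int}B-g(\bar x))\subset B.$$
This contradicts the assumption on $\bar x$.

Consequently a non-zero continuous linear functional $(\bar\eta,\bar y^*,\bar z^*)$ is non-negative on $\mathcal E$. Taking $x=0$ gives $\bar\eta\ge0$ and $\bar y^*\le0$ on $T$, and hence (3.1). Letting $s\to0$ and $y\to0$ gives (3.2). Q. E. D.

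**REMARK.** The equality may be replaced by $h(x)\in B'$, where $B'\subset Z$ is any closed convex set. Apply the theorem to $A\times B'$ and the map $(x,z)\mapsto h(x)-z$, using $D\times B'$ and $K_i\times\{0\}$ in Definition 2.3. One obtains in addition $\bar z^*(z)\le\bar z^*(h(\bar x))$ for all $z\in B'$.

**REGULARITY ASSUMPTION.** The cone $L(P)$ is dense in $Z$, and some $x_0\in P$ satisfies $Lx_0=0$ and $g(\bar x)+g_{\bar x}(x_0)\in\operatorname{int}B$.

**THEOREM 3.2.** *Let $\bar x\in A\cap G$, and assume (a)–(d) and the Regularity Assumption.*

*(i) If $\bar x$ is a local solution of $(P)$, then (3.1) and (3.2) hold with $\bar\eta=1$ for some $\bar y^*,\bar z^*$.*

*(ii) Suppose also that $G$ is star-shaped about $\bar x$, and that $f$ is pseudo-convex at $\bar x$ over $A\cap G$; that is, $x\in A\cap G$ and $f_{\bar x}(x-\bar x)\ge0$ imply $f(x)\ge f(\bar x)$. Then the existence of such multipliers is necessary and sufficient for $\bar x$ to solve $(P)$.*

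PROOF. (i) Suppose that Theorem 3.1 gives $\bar\eta=0$. Then (3.2) gives $\bar y^*(g_{\bar x}(x_0))\ge0$. By (3.1), $\bar y^*$ attains its maximum over $B$ at the interior point $g(\bar x)+g_{\bar x}(x_0)$, so $\bar y^*=0$. Now $\bar z^*$ is non-negative on the dense set $L(P)$, so $\bar z^*=0$. This is impossible. Hence $\bar\eta>0$, and we divide by it.

(ii) Let the multipliers exist, let $x\in A\cap G$, and put $v=x-\bar x\in P$. Since $\bar x+tv\in G$ for $0\le t\le1$, we have $Lv=0$ and $g_{\bar x}(v)\in T$. Therefore $f_{\bar x}(v)\ge-\bar y^*(g_{\bar x}(v))\ge0$, and so $f(x)\ge f(\bar x)$. Q. E. D.

We next show that (d) cannot be weakened. We use the theorems of Pisier and Giesy (see [4, Chapter 13]): if $Z$ has no nontrivial type, then $Z$ and $Z^*$ contain the spaces $\ell_1^n$ almost isometrically. Thus, for every finite set $\Omega$, there are $z_\omega^*\in Z^*$ with
$$\tfrac12\sum|\lambda_\omega|\le\Big\|\sum\lambda_\omega z_\omega^*\Big\|\le\sum|\lambda_\omega|$$
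for all real $\lambda_\omega$. By duality, the operator $Q=(z_\omega^*):Z\to\ell_\infty(\Omega)$ satisfies
$$\|Q\|\le1,\quad\text{and each }u\in\ell_\infty(\Omega)\text{ has a preimage of norm at most }3\|u\|.\tag{3.4}$$

**THEOREM 3.3.** *Let $Z$ have no nontrivial type. There is a problem $(P)$, with $X=Z\times\mathbb R$, $Y=\{0\}$ and continuous linear $f,h$, whose solution satisfies (a), (b), (c) and the Regularity Assumption but has no non-zero multipliers. The set $A$ can be taken to be a dense $\mathbb Q$-linear subspace.*

*Consequently, for a given Banach space $Z$, the conclusion of Theorem 3.1 holds for all problems satisfying (a)–(c) if and only if $Z$ has nontrivial type.*

PROOF. We construct a thick subset of $Z$ that lies in a meagre $\mathbb Q$-linear subspace.

*Step 1: auxiliary sets.* Choose integers $1=a_1<a_2<\cdots$ increasing so fast that the numbers $\delta_j=2^{-a_j-1}$ satisfy
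$$j(2a_{j+1}+32)\delta_{j+1}\le\delta_j/4.\tag{3.5}$$
Let $p_j=ja_{j+1}$, and let $\Omega_j$ be the family of $p_j$-element subsets of $\{1,\dots,2p_j\}$. Take $Q_j:Z\to\ell_\infty(\Omega_j)$ as in (3.4), and define
$$\Lambda_j=\{z:(Q_jz)(\omega)\in\delta_j\mathbb Z\text{ for all }\omega\},$$
$$V_j=\bigcup_{i=1}^{2p_j}\{z:(Q_jz)(\omega)=0\text{ whenever }i\in\omega\}.$$
The set $\Lambda_j$ is an additive group, and $V_j$ is a union of linear subspaces. The images under $Q_j$ of any $p_j$ or fewer elements of $V_j$ have a common zero coordinate: choose $\omega$ containing all the corresponding indices $i$.

On the other hand,
$$\mathbb B\subset\operatorname{co}(V_j\cap7\mathbb B).\tag{3.6}$$
To see this, let $\|z\|\le1$ and $u=Q_jz$. Put $u_i(\omega)=-u(\omega)$ if $i\in\omega$, and $u_i(\omega)=u(\omega)$ otherwise. Then $\sum_iu_i=0$. Lift $u_i$ to $z_i\in3\mathbb B$, and let $\tilde z$ be the mean of the $z_i$, so that $Q_j\tilde z=0$. The points $z+z_i-\tilde z$ belong to $V_j\cap7\mathbb B$ and have mean $z$.

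By (3.4), every point is within $3\delta_j/2$ of a point of $\Lambda_j$. Move a point $z$ in this way successively into $\Lambda_j,\Lambda_{j+1},\dots$, and call the limit $R_jz$. We take $R_j0=0$. Since $\delta_{k+1}\le\delta_k/4$,
$$\|R_jz-z\|\le2\delta_j,\qquad\operatorname{dist}(R_jz,\Lambda_k)\le2\delta_{k+1}\quad(k\ge j).\tag{3.7}$$

*Step 2: the thick set.* For $a_j\le m<a_{j+1}$ put
$$S_m=R_{j+1}(V_j\cap7\cdot2^{-m}\mathbb B).$$
As $2\delta_{j+1}\le2^{-m-1}$, relations (3.6), (3.7) and (2.1) give
$$0\in S_m\subset8\cdot2^{-m}\mathbb B,\qquad2^{-m-1}\mathbb B\subset\overline{\operatorname{co}}\,S_m.$$
Let $K_0=\{\sum_{m\ge1}s_m:s_m\in S_m\}$ and $K=\bar K_0$.

Given $x\in K$ and $0<r\le1$, take $x'=\sum s_m\in K_0$ within $r/2$ of $x$, and take $m$ with $r/64<2^{-m}\le r/32$. Then $x'-s_m+S_m\subset K\cap(x+r\mathbb B)$. Hence $K$ is $(\mathrm{id},1/128)$-thick.

*Step 3: its rational span.* Let $H_j$ be the closure of the set of sums of at most $j$ elements of $K_0\cup(-K_0)$. We claim that
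$$\min_{\omega\in\Omega_j}\operatorname{dist}\big((Q_jz)(\omega),\delta_j\mathbb Z\big)\le\delta_j/4\qquad\text{for all }z\in H_j.\tag{3.8}$$
By continuity, it suffices to treat a signed sum of at most $j$ series $\sum s_m$. By (3.7), their terms fall into three groups.

- A term with $m<a_j$ has distance at most $2\delta_{j+1}$ from $\Lambda_j$.
- A term with $a_j\le m<a_{j+1}$ is within $2\delta_{j+1}$ of an element of $V_j$. There are at most $p_j$ such terms.
- The terms with $m\ge a_{j+1}$ have total norm at most $32j\delta_{j+1}$.

Choose a common zero coordinate $\omega$ for the elements of $V_j$ in the second group. At this coordinate, the distance in (3.8) is at most $j(2a_{j+1}+32)\delta_{j+1}$. So (3.5) proves the claim.

By (3.4), every point of $Z$ is within $3\delta_j/2$ of a point $z$ for which all coordinates of $Q_jz$ lie in $\delta_j(\mathbb Z+\frac12)$. Such a point is outside $H_j$. Since $H_N\subset H_j$ for $j\ge N$, each $H_N$ is nowhere dense. Therefore
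$$\Gamma=\bigcup_{N,q\in\mathbb N}q^{-1}H_N$$
is meagre. It is a $\mathbb Q$-linear subspace, because $-H_N=H_N$ and $H_N+H_{N'}\subset H_{N+N'}$. It contains $K$. Its closure is a real linear subspace containing $\overline{\operatorname{co}}\,S_1$, so $\Gamma$ is dense.

*Step 4: the problem.* By Baire's theorem there is $z_0\notin\Gamma$. Give $X$ the sum norm, and put
$$A=\Gamma\times\mathbb Q,\qquad h(z,t)=L(z,t)=z-tz_0,\qquad f(z,t)=t.$$
The set $K\times\{0\}$ is $(L,1/128)$-thick, so (c) follows from Lemma 2.1. The origin is the only feasible point, $P(A,0)=X$, and $L$ is onto. Condition (3.2) reads $\bar\eta t+\bar z^*(z-tz_0)\ge0$ for all $(z,t)$. It forces $\bar z^*=0$ and then $\bar\eta=0$. Q. E. D.

For the last theorem of this section we use two facts about separable metric spaces [5, §§1.2–1.3]. A countable union of closed zero-dimensional sets is zero-dimensional. Two disjoint closed sets have disjoint open neighborhoods whose union contains any prescribed zero-dimensional subset.

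**THEOREM 3.4.** *For each $n\ge2$ there is a dense, $\sigma$-compact, zero-dimensional set $A\subset\mathbb R^n$ of Lebesgue measure zero with the following properties.*

*(i) Whenever $\dim Z<\infty$, Theorem 3.1 holds for $A$ under (a) and (b) alone.*

*(ii) For every $\bar x\in A$ there are a linear $f$ and a Lipschitz $h:\mathbb R^n\to\mathbb R$, Fréchet differentiable at $\bar x$, such that $\bar x$ solves $(P)$ with $Y=\{0\}$ but has no non-zero multipliers.*

PROOF. For $i=1,\dots,n$, let $E_i$ consist of the sums $\sum_{m\ge1}d_m2^{-m}$, $d_m\in\{0,1\}$, in which
$$d_m=0\quad\text{whenever }j^2\le m<(j+1)^2\text{ and }j\equiv i\pmod n.$$
Let $\Gamma_i$ be the rational span of $E_i$. For each $j\equiv i$, the signed sums of $N$ elements of $E_i$ lie in $[-N,N]$ and within $N2^{1-(j+1)^2}$ of $2^{1-j^2}\mathbb Z$. Letting $j\to\infty$ shows that they form a compact null set. Hence $\Gamma_i$ is a dense countable union of compact null sets.

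Choose $n^2$ linear forms $\lambda_{li}$ on $\mathbb R^n$, $1\le l,i\le n$, any $n$ of which are independent. Put
$$A_l=\{x:\lambda_{li}(x)\in\Gamma_i\text{ for all }i\},\qquad A=A_1\cup\dots\cup A_n.$$
Each $A_l$ is a dense $\mathbb Q$-linear subspace and a countable union of compact zero-dimensional null sets. Thus $A$ is dense, $\sigma$-compact, zero-dimensional and null.

(i) If $L$ is not onto, take $(0,0,\bar z^*)$ with $\bar z^*\ne0$ and $\bar z^*L=0$. If $L$ is bijective, choose a linear form $x^*\le f_{\bar x}$ and take $(1,0,-x^*L^{-1})$.

In the remaining case, choose $v\in\ker L$, $v\neq0$. At most $n-1$ of the forms vanish at $v$. So there is $l$ with $\lambda_{li}(v)\ne0$ for all $i$, and then $L(\ker\lambda_{li})=Z$ for all $i$. Use these forms as coordinates, and let $K=E_1\times\dots\times E_n\subset A_l$. For every $m$, the $m$-th digit is free in $n-1$ coordinates. Each point of $K$ is therefore a vertex of an $(n-1)$-cube of side $2^{-m}$ that is parallel to some $\ker\lambda_{li}$ and has all its vertices in $K$. It follows that $K$ is $(L,c)$-thick for some $c>0$. By Lemma 2.1, $A_l$ satisfies (c), and hence so does $A$. Theorem 3.1 applies.

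(ii) Translate $\bar x$ to $0$, and use the Euclidean norm. In $\mathbb R^n\setminus\{0\}$ the sets $F_\pm=\{x:\pm x_n\ge|x|^2\}$ are closed and disjoint. Choose disjoint open sets $O_\pm\supset F_\pm$ in that space which together cover $A\setminus\{0\}$. Let $S=\mathbb R^n\setminus(O_+\cup O_-)$, and put $h=\pm\operatorname{dist}(\cdot,S)$ on $O_\pm$ and $h=0$ on $S$. Every segment from $O_+$ to $O_-$ meets $S$, so $h$ is Lipschitz. Its only zero in $A$ is $0$.

Write $x=(x',x_n)$. We have $0\in S\subset\{y:|y_n|\le|y|^2\}$. For $|x'|\le1/2$, the segment joining the points $(x',\pm2|x'|^2)$ meets $S$. Hence, near $0$,
$$|x_n|-4|x|^2\le\operatorname{dist}(x,S)\le|x_n|+2|x|^2.$$
Since $h$ has the sign of $x_n$ on $F_\pm$, we get $h(x)=x_n+O(|x|^2)$. For $f(x)=x_1$, condition (3.2) forces both multipliers to vanish. Q. E. D.

## § 4. Applications to optimal control problems.

Let $I=[t_0,t_1]$ and $\Theta\subset I$, and let $U\subset\mathbb R^m$ be non-empty and compact. Let $\mathcal U_\Theta$ be the class of $U$-valued step functions on $I$ with finitely many jumps, all of them in $\Theta$. For $u\in\mathcal U_\Theta$, let $x_u$ solve
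$$\dot x=F(t)x+b(u(t),t),\qquad x(t_0)=\xi\in\mathbb R^n,$$
where the matrix $F$ and the vector $b$ are continuous. Let the real functions $f^0,g^0$ and their $x$-gradients be continuous on $\mathbb R^n\times I$, and let $h^0:\mathbb R^n\to\mathbb R^k$ be of class $C^1$.

**PROBLEM (CP).** Minimize $\int_If^0(x_u(t),t)\,dt$ over $u\in\mathcal U_\Theta$, subject to $g^0(x_u(t),t)\le0$ on $I$ and $h^0(x_u(t_1))=0$.

A non-empty compact set $\Pi\subset\mathbb R$ is *uniformly perfect* if there are $q,r_0>0$ such that, for every $\tau\in\Pi$ and $0<r\le r_0$, some $\tau'\in\Pi$ satisfies $qr\le|\tau-\tau'|\le r$.

**ASSUMPTION (A).** Every open subinterval of $I$ contains a uniformly perfect subset of $\Theta$.

An example is the part of $I$ covered by the rational translates of the Cantor set. This set is null, so a switching time cannot be varied continuously within it.

Let $X=C(I;\mathbb R^n)$ and $H=\{x_u:u\in\mathcal U_\Theta\}$. If $\Phi$ is the fundamental matrix with $\Phi(t_0)$ the identity, then
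$$x_u(t)=\Phi(t)\xi+\Phi(t)\int_{t_0}^t\Phi(s)^{-1}b(u(s),s)\,ds.\tag{4.1}$$

**LEMMA 4.1.** *Assume (A), and let $Lx=L_0x(t_1)$ for a $k\times n$ matrix $L_0$. Then $H$ is quasi-convex. Moreover, either $\nu L$ is constant on $H$ for some row vector $\nu\neq0$, or $H$ is $L$-thickly quasi-convex.*

PROOF. Let $u,u'\in\mathcal U_\Theta$. Take a fine partition of $I$ with division points in $\Theta$. On each piece, use $u$ up to a point of $\Theta$ very near the midpoint, and $u'$ afterwards. The integrands in (4.1) are piecewise uniformly continuous, so the resulting trajectories approximate $(x_u+x_{u'})/2$ uniformly. Thus $H$ is quasi-convex. The same argument applies to the trajectories of all controls having prescribed values on a fixed subset of $I$.

Put $\beta(u,s)=L_0\Phi(t_1)\Phi(s)^{-1}b(u,s)$. If the vectors $\beta(u,s)-\beta(u',s)$, with $u,u'\in U$ and $s\in I$, do not span $\mathbb R^k$, the first alternative holds. Otherwise, choose a basis among them. By continuity, there are pairs $u_l,u_l'\in U$, disjoint open intervals $J_l\subset I$, closed balls $W_l\subset\mathbb R^k$ ($l=1,\dots,k$), and $\kappa>0$, such that $\beta(u_l,s)-\beta(u_l',s)\in W_l$ on $J_l$ and
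$$\Big|\sum\lambda_lw_l\Big|\ge\kappa\max|\lambda_l|\qquad\text{for all }w_l\in W_l,\ \lambda_l\in\mathbb R.\tag{4.2}$$
Choose uniformly perfect sets $\Pi_l\subset\Theta\cap J_l$ with a common constant $q$.

Given $N$, take distinct points $\tau_{li}\in\Pi_l$, $i=1,\dots,N$. Surround them by disjoint closed intervals $J_{li}\subset J_l$, with ends in $\Theta$ and with $\tau_{li}$ in the interior. Let $D$ be the set of trajectories whose controls, on every $J_{li}$, equal $u_l$ before $\tau_{li}$ and $u_l'$ after it. Then $D$ is quasi-convex. Since $b$ is bounded, $H\subset D+\delta\mathbb B$ when the intervals are short enough.

Move one of these switches within $J_{li}$, from $\tau$ to $\tau'$. By (4.1), the change in the trajectory does not depend on the rest of the control. Its norm is at most $M_0|\tau'-\tau|$, where $M_0>0$ depends only on the system. Its image under $L$ lies in $(\tau'-\tau)W_l$.

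Let $K_i$ be the set of total changes obtained by moving $\tau_{1i},\dots,\tau_{ki}$ to points $\tau_l\in\Pi_l\cap J_{li}$. This set is compact and contains $0$, and $D+\sum K_i\subset H$.

If $x\in K_i$ corresponds to $(\tau_l)$, then (4.2) gives $\kappa\max|\tau_l-\tau_{li}|\le\ell\|x\|$. For small $\|x\|$ and $r$, we can therefore choose $\tau_l'\in\Pi_l\cap J_{li}$ with
$$\frac{qr}{kM_0}\le|\tau_l'-\tau_l|\le\frac r{kM_0}.$$
The $2^k$ choices between $\tau_l$ and $\tau_l'$ give points of $K_i\cap(x+r\mathbb B)$. Their images under $L$ are the vertices of a parallelepiped, which by (4.2) contains a ball of radius $\kappa qr/(2kM_0)$. So the $K_i$ are thick, with a constant independent of $N$ and $\delta$. Q. E. D.

**THEOREM 4.1.** *Assume (A), and let $(\bar x,\bar u)$ be feasible for (CP).*

*(i) If the pair is optimal, there are $\bar\eta\ge0$, a finite non-negative measure $\mu$ carried by $\{t:g^0(\bar x(t),t)=0\}$, and a row vector $\nu$, not all zero, such that the function*
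$$\psi(s)=\Big[\bar\eta\int_s^{t_1}f_x^0\,\Phi\,dt+\int_{[s,t_1]}g_x^0\,\Phi\,d\mu+\nu\,h_x^0(\bar x(t_1))\Phi(t_1)\Big]\Phi(s)^{-1},$$
*with gradients taken along $\bar x$, satisfies*
$$\psi(s)b(\bar u(s),s)=\min_{u\in U}\psi(s)b(u,s)\qquad\text{for almost all }s\in I.\tag{4.3}$$

*(ii) Suppose that $f^0,g^0$ are convex in $x$ and $h^0$ is affine. Suppose also that $0$ is interior to $\{h^0(x(t_1)):x\in\bar H\}$, and that some $\hat x\in\bar H$ satisfies $h^0(\hat x(t_1))=0$ and $g^0(\hat x(t),t)<0$ on $I$. Then the conditions in (i), with $\bar\eta=1$, are necessary and sufficient for optimality.*

PROOF. Take $A=H$, $Y=C(I)$, $B=\{y:y\le0\}$ and $Z=\mathbb R^k$, with
$$f(x)=\int_If^0(x(t),t)\,dt,\qquad g(x)=g^0(x(\cdot),\cdot),\qquad h(x)=h^0(x(t_1)).$$
These maps are of class $C^1$.

(i) In the first case of Lemma 4.1, the triple $(0,0,\nu)$ satisfies (3.1) and (3.2). In the second case, Theorem 3.1 supplies multipliers. By the Riesz representation theorem, (3.1) is equivalent to the stated conditions on $\mu$. By (4.1) and Fubini's theorem, (3.2) is equivalent to
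$$\int_I\psi(s)\,[b(u(s),s)-b(\bar u(s),s)]\,ds\ge0\qquad\text{for all }u\in\mathcal U_\Theta.\tag{4.4}$$
Let $s$ be an interior point of $I$ that is neither an atom of $\mu$ nor a jump of $\bar u$. Replace $\bar u$ by a constant on intervals that have ends in $\Theta$ and shrink to $s$. Then (4.4) gives (4.3) at $s$. Conversely, (4.3) implies (4.4).

(ii) The interior condition gives $L(P)=\mathbb R^k$. Moreover $L(\hat x-\bar x)=0$, and by convexity $g(\bar x)+g_{\bar x}(\hat x-\bar x)\le g(\hat x)<0$. Thus the Regularity Assumption holds, and the first case of Lemma 4.1 is excluded. The set $G$ and the function $f$ are convex, so Theorem 3.2 applies. Q. E. D.

**REMARK.** Density of $\Theta$ alone is not enough. Take $I=[0,1]$, $\Theta=\mathbb Q\cap I$, $U=\{0,1\}$, $\dot x=x+u$, $\xi=0$, $f^0=x$ and $g^0=-1$. Since $e$ is transcendental, the value $x_u(1)=\int_0^1e^{1-s}u(s)\,ds$ determines $u\in\mathcal U_\Theta$ almost everywhere. Every control is therefore optimal for its own terminal point. But $\mu=0$, and $\psi(s)=(\bar\eta+\nu)e^{1-s}-\bar\eta$ has at most one zero when $(\bar\eta,\nu)\ne0$. Hence a control with two jumps violates (4.3).
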